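\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\usepackage[titletoc,title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Worst-Case Optimality Gap of Compromise Decisions:\\
Replications, Sample Size, Dimension and Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compromise decision is computed in two steps. One solves $m$ independent sample average
approximations (SAA) of a stochastic program, each with $n$ scenarios. One then minimizes the pooled
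sample objective plus a quadratic penalty, with coefficient $\rho$, on the distance to the average of
the $m$ solutions. Existing bounds on the expected error grow with the dimension $p$ and do not
decrease with $m$. We determine the worst-case expected optimality gap over all normalized convex
Lipschitz programs. For every $\rho\ge(mn)^{-1/2}$ it equals, up to logarithmic factors,
\[
\min\Big\{\rho,\frac1{\sqrt n}\Big\}
+\frac1m\min\Big\{\rho,\frac pn,\sqrt{\frac pn},\sqrt m\Big\}
+\frac1m\min\Big\{1,\frac p{mn}\Big\}.
\]
The best penalty is of order $(mn)^{-1/2}$. Compared with a single SAA on all $mn$ scenarios, it keeps
the same statistical error and divides the overfitting error by $m$. The case $\rho=\infty$ gives the
rate for plain averaging of SAA solutions, without smoothness or strong convexity. The lower bounds
hold for polyhedral programs in which every replication has a unique solution.
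\end{abstract}

\section{Motivation}\label{sec:intro}

Sample Average Approximation (SAA) in stochastic programming \cite{kleywegt}, like Empirical Risk
Minimization (ERM) in statistical learning, replaces an expectation by an average over sampled
scenarios. The resulting decision depends on the sample, so practitioners usually repeat the
computation several times. They are then left with several decisions, of which only one can be
implemented. The compromise decision of Sen and Liu \cite{senliu} combines the solutions and the
objective estimates of all replications in one final problem, and it has performed well in
computations.

Diao and Sen \cite{diaosen} gave this procedure a finite-sample theory. For general convex programs in
$p$ variables, their bounds on the expected error rest on uniform convergence within one replication
of size $n$, and are of order $\sqrt p\,n^{-\lambda}$ with $\lambda<1/2$. These bounds do not decrease
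with the number $m$ of replications. They do not distinguish the compromise decision from the plain
average of the solutions, and they give no reason to prefer either one to a single SAA on the pooled
sample.

The worst case of a single SAA is well understood. Shalev-Shwartz, Shamir, Srebro and Sridharan
\cite{ssss} and Feldman \cite{feldman} showed that it can overfit in high dimension. Carmon, Livni and
Yehudayoff \cite{cly} proved the matching upper bound: with $N$ scenarios the worst-case gap is
$N^{-1/2}+\min\{1,p/N\}$ up to a logarithm. Burla and Livni \cite{burla} showed that overfitting
persists for $p=O(N)$ when the SAA solution is unique. A suitably weighted quadratic penalty with a
\emph{fixed} center removes the dependence on $p$ \cite{bousquet,ssss}. That analysis does not apply
directly to the compromise problem, whose center is built from unregularized solutions on the same
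scenarios.

Less is known about averages of solutions. Zhang, Duchi and Wainwright \cite{zdw} and Rosenblatt and
Nadler \cite{rosenblatt} analyze them under smoothness and curvature assumptions, where the aim is to
match the pooled solution. Shamir, Srebro and Zhang \cite{ssz} show that averaging does not remove
bias. Soloff, Barber and Willett \cite{soloff} prove that averages over many resamples are stable in
any dimension, and risk bounds for bootstrap averages of strongly convex ERM appear in
\cite{bootstrap}. We know of no earlier work that determines how the gap of a general convex program
depends jointly on $m$, $n$ and $p$.

We study the program
\begin{equation}\label{eq:sp}
\theta^*=\min_{x\in X} f(x),\qquad f(x)=\E[F(x,\tilde\xi)],
\end{equation}
and the procedure in Algorithm~\ref{alg}. For a sample $S$, we write $f_S(x)$ for the average of
$F(x,\xi)$ over $\xi\in S$.

\begin{algorithm}[!htbp]
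\caption{Compromise decision \cite{senliu,diaosen}}\label{alg}
\begin{algorithmic}
\State \textsl{Replication} step: Draw independent samples $S_1,\dots,S_m$ of size $n$. Compute a
minimizer $x_i$ of $f_{S_i}$ over $X$, and put $\bar x=\frac1m\sum_i x_i$.
\State \textsl{Aggregation} step: With $\mathbf S=(S_1,\dots,S_m)$, return
\[
x_\rho=\arg\min_{x\in X}\ f_{\mathbf S}(x)+\frac\rho2\|x-\bar x\|^2 .
\]
For $\rho=\infty$, return $x_\infty=\bar x$.
\end{algorithmic}
\end{algorithm}

\noindent We answer three questions.
\begin{enumerate}
\item How much optimality does replication buy, and how many replications offset a given dimension?
\item Is the compromise decision better than plain averaging, and better than one large SAA?
\item How should $\rho$ be chosen, and what is lost by choosing it too large?
\end{enumerate}

Section~\ref{sec:background} collects the probabilistic tools. Section~\ref{sec:upper} proves the upper
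bounds and translates them into the reliability measure of \cite{diaosen}. Section~\ref{sec:lower}
constructs matching instances. Auxiliary proofs are in Appendix~\ref{app:proofs}.

\subsection{Notations}

Put $N=mn$ and $L=\log(eN)$. The norm is Euclidean and $t_+=\max\{t,0\}$. The letters $c,C$ denote
positive absolute constants whose values may change. The scenario $\tilde\xi$ is independent of
everything used by the algorithm, and $\E_{\tilde\xi}$ integrates over it alone.

\begin{assumption}\label{as:problem}
The set $X\subset\R^p$ is nonempty, compact and convex, with diameter at most $1$. The cost $F(x,\xi)$
is integrable in $\xi$, and is convex and $1$-Lipschitz in $x\in\R^p$.
\end{assumption}

A convex Lipschitz function on $X$ extends to $\R^p$ with the same constant. For diameter $D$ and
Lipschitz constant $G$, replace $\rho$ by $\rho D/G$ and multiply the gaps by $GD$.

\begin{assumption}\label{as:sampling}
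The $N$ scenarios are i.i.d.\ copies of $\tilde\xi$. Each $x_i\in X$ is computed from $S_i$ and an
independent random seed by the same measurable rule, and $f_{S_i}(x_i)\le\min_Xf_{S_i}+\delta$ for a
constant $\delta\ge0$.
\end{assumption}

\begin{definition}[Worst-case gap]
Let $\mathcal G(m,n,p,\rho)$ be the supremum of $\E[f(x_\rho)]-\theta^*$ over all programs and rules
that satisfy Assumptions~\ref{as:problem} and~\ref{as:sampling} with $\delta=0$.
\end{definition}

\subsection{Contributions}

Define
\begin{equation}\label{eq:rate}
\Psi(m,n,p,\rho)=\frac1{\sqrt N}+\min\Big\{\rho,\frac1{\sqrt n}\Big\}
+\frac1m\min\Big\{\rho,\frac pn,\sqrt{\frac pn},\sqrt m\Big\}
+\frac1m\min\Big\{1,\frac pN\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $m\ge2$, $p\ge2$ and $n\ge1$. Then the following hold:
\begin{enumerate}
\item For every $\rho\in[N^{-1/2},\infty]$, we have $\mathcal G(m,n,p,\rho)\le C\,\Psi(m,n,L^2p,\rho)$.
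\item For every $\rho\in(0,\infty]$, we have $\mathcal G(m,n,p,\rho)\ge c\,\Psi(m,n,p/L^2,\rho)$. This
remains true if the supremum is restricted to polyhedral programs with finitely many scenarios in which
every SAA of size $n$ has a unique solution.
\end{enumerate}
\end{theorem}

The logarithms affect only the dimension. In particular, for $p\ge NL^2$ the two bounds agree up to
absolute constants. Table~\ref{tab} lists the main consequences.

\begin{table}[!htbp]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Procedure & Worst-case gap & Reference\\\hline
One SAA on all $N$ scenarios & $N^{-1/2}+\min\{1,p/N\}$ & \cite{feldman,cly}\\\hline
Averaging, or any $\rho\ge\sqrt n$ & $n^{-1/2}+\frac1m\min\{p/n,\sqrt{p/n},\sqrt m\}$ &
Theorem~\ref{thm:main}\\\hline
Best penalty, $\rho=N^{-1/2}$ & $N^{-1/2}+\frac1m\min\{1,p/N\}$ & Theorem~\ref{thm:main}\\\hline
\end{tabular}
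\caption{Expected optimality gaps, up to logarithmic factors}\label{tab}
\end{table}

The contributions are of two kinds. First, we obtain the rate for averaging. Its overfitting term
decays like $1/m$ as soon as $N\ge p$, although the average itself fluctuates on the scale
$1/\sqrt m$. For $p\le n$ this term equals that of the pooled SAA, and for $p>n$ it is smaller. This
row also covers the penalties $\rho\ge Kn$, with $K$ a constant, recommended in \cite{diaosen}.

Second, we identify the best penalty. With it, the compromise decision has a worst-case rate at least
as good as those of both alternatives, and it can be polynomially better than both. For example, if
$m=n$ and $p=N$, the three rows of Table~\ref{tab} are $1$, $N^{-1/4}$ and $N^{-1/2}$.

\section{Background on Sample Complexity: Centered Costs and One-Sided Deviations}
\label{sec:background}

We begin by replacing $F$ with a nonnegative cost, a device used for a single SAA in \cite{cly}. Fix a
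solution $x^*$ of \eqref{eq:sp}. The subdifferential of $f$ is the expectation of the subdifferentials
of $F$ \cite{bertsekas}. Hence there is a measurable $g^*(\xi)\in\partial F(x^*,\xi)$ whose mean
$\bar g$ satisfies $\ip{\bar g}{x-x^*}\ge0$ on $X$. Define
\[
h(x,\xi)=F(x,\xi)-F(x^*,\xi)-\ip{g^*(\xi)-\bar g}{x-x^*}.
\]
Let $h_S$ and $\zeta_S$ be the averages of $h(\cdot,\xi)$ and $g^*(\xi)-\bar g$ over a sample $S$.

\begin{lemma}\label{lem:center}
Suppose that Assumptions~\ref{as:problem} and~\ref{as:sampling} hold. Then $h(\cdot,\xi)$ is convex and
$3$-Lipschitz, $0\le h\le3$ on $X$, and $\E h(x,\tilde\xi)=f(x)-\theta^*$. For an i.i.d.\ sample $S$ of
size $k$,
\begin{equation}\label{eq:center}
h_S(x)-h_S(z)\le f_S(x)-f_S(z)+\|\zeta_S\|\quad(x,z\in X),\qquad \E\|\zeta_S\|\le k^{-1/2}.
\end{equation}
In particular, $h_{S_i}(x_i)\le\delta+\|\zeta_{S_i}\|$.
\end{lemma}
\begin{proof}
The subgradient inequality gives $h(x,\xi)\ge\ip{\bar g}{x-x^*}\ge0$ on $X$. The other claims follow
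from $\|g^*\|\le1$, $h(x^*,\xi)=0$, $\E\|\zeta_S\|^2\le1/k$ and the bound on the diameter.
\end{proof}

For a class $\Phi$ of functions of $\xi$ and independent uniform signs $\sigma_j$, the Rademacher
average is
\[
R_k(\Phi)=\sup_{\xi_1,\dots,\xi_k}\E\sup_{\phi\in\Phi}\frac1k\sum_{j=1}^k\sigma_j\phi(\xi_j).
\]
Write $\phi_S$ for the average of $\phi$ over $S$. We use two standard facts
\cite[Chapter~26]{book}. Symmetrization gives $\E\sup_\phi(\E\phi-\phi_S)\le2R_k(\Phi)$. Contraction
says that applying a $1$-Lipschitz map to each value $\phi(\xi_j)$ does not increase the expectation
in the definition of $R_k$. All our classes are continuously indexed by compact sets, so the suprema
are measurable.

The next lemma is an exponential form of symmetrization. Bounds of this type for offset processes
appear in \cite{liang,kanade}.

\begin{lemma}\label{lem:offset}
Let the functions in $\Phi$ take values in $[0,\gamma]$, and let $S$ be an i.i.d.\ sample of size $k$.
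Put $Y=\sup_{\phi\in\Phi}(\E\phi-3\phi_S)$ and $s=k/(32\gamma)$. Then
$\E e^{sY}\le e^{4sR_k(\Phi)}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:offset}.
\end{proof}

The last tool limits how many independent decisions can lie far above a common hyperplane. It is an
integrated margin bound, and its proof uses the Gaussian perturbation argument of \cite{langford}.

\begin{lemma}\label{lem:margin}
Let $x_1,\dots,x_m$ be i.i.d.\ in $X$, and let $0<\gamma\le3$. Let $\mathcal L$ be the set of affine
functions $\ell$ with $\|\nabla\ell\|\le3$ and $|\ell|\le3$ on $X$. Put
\[
Z_\gamma=\sup_{\ell\in\mathcal L}\Big\{\frac1m\sum_{i=1}^m(\ell(x_i)-\gamma)_+-8\,\E[\ell(x_1)_+]\Big\}.
\]
Then $Z_3\le0$, and $\E Z_\gamma\le306\log(em)/(\gamma m)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:margin}.
\end{proof}

\section{Sample Complexity of Compromise Decisions}\label{sec:upper}

Assumptions~\ref{as:problem} and~\ref{as:sampling} are in force throughout this section. Let
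$\mathcal N\subset X$ be a maximal $N^{-1/2}$-separated set. Every point of $X$ is within $N^{-1/2}$ of
$\mathcal N$, and a volume comparison gives $\log|\mathcal N|\le p\log(3\sqrt N)\le2Lp$. Put
\[
x^\circ=\E x_1,\qquad \Lambda=\min\Big\{\frac{Lp}n,\ L\sqrt{\frac pn},\ \sqrt m\Big\}.
\]
By independence, $\E\|\bar x-x^\circ\|^2\le1/m$.

\subsection{Sample Complexity of the Average Decision}

For $w\in X$, let $\ell_w(\cdot,\xi)$ be a cut of $h(\cdot,\xi)$ at $w$, that is, an affine minorant
which is exact at $w$. We choose it measurably in $\xi$. By Lemma~\ref{lem:center}, it belongs to
$\mathcal L$, and $\ell_w(x,\xi)_+\le h(x,\xi)$ on $X$. For $0<\gamma\le3$, let
\[
\Phi_{w,\gamma}=\big\{\xi\mapsto\min\{\gamma,\ell_w(x,\xi)_+\}\ :\ x\in X\big\}.
\]
Contraction gives
\begin{equation}\label{eq:rad}
R_n(\Phi_{w,\gamma})\le\sup_{\xi_1,\dots,\xi_n}\E\Big\|\frac1n\sum_j\sigma_j\nabla\ell_w(\cdot,\xi_j)\Big\|
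\le\frac3{\sqrt n}.
\end{equation}
Thus a replication may overfit the cost, but it cannot overfit the cuts taken at any fixed point.

\begin{lemma}\label{lem:cut}
For every fixed $w\in X$, we have $\E[\ell_w(x_1,\tilde\xi)_+]\le\delta+7/\sqrt n$. Furthermore,
$f(x^\circ)-\theta^*\le\delta+7/\sqrt n$.
\end{lemma}
\begin{proof}
The average of $\ell_w(x_1,\xi)_+$ over $S_1$ is at most $h_{S_1}(x_1)$, whose mean is at most
$\delta+n^{-1/2}$. Symmetrization for $\Phi_{w,3}$ adds at most $6/\sqrt n$. For the second claim, take
$w=x^\circ$. Since the cut is affine,
$h(x^\circ,\xi)=\ell_w(x^\circ,\xi)=\E\ell_w(x_1,\xi)$ for each $\xi$.
\end{proof}

The second claim is close in spirit to the dimension-free stability of infinite ensembles in
\cite{soloff}. The main difficulty is to control a \emph{finite} average on a scale finer than its
fluctuation $m^{-1/2}$.

\begin{theorem}\label{thm:average}
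Let $m\ge1$. Then the following hold:
\begin{enumerate}
\item $\displaystyle \E f(\bar x)-\theta^*\le C\Big(\delta+\frac1{\sqrt n}+\frac\Lambda m\Big)$.
\item For all $t>0$,
\[
\Pr\Big\{f(\bar x)-\theta^*>C\Big(\delta+\frac1{\sqrt n}+\frac{Lp}N\Big)+t\Big\}\le2e^{-Nt^2/192}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We first outline the argument. The value of a cut at $\bar x$ is the average of its values at
$x_1,\dots,x_m$. Step~1 splits these $m$ values at a level $\gamma$. Step~2 bounds the parts below
$\gamma$. All replications share the point at which the cut is taken, so the entropy of that point is
spread over all $N$ scenarios, much as for a shared representation in multitask learning
\cite{baxter}. Step~3 bounds the parts above $\gamma$, and Step~4 chooses $\gamma$.

\medskip\noindent\textbf{(Step 1: Splitting the cut.)}
Let $\hat w\in\mathcal N$ be nearest to $\bar x$. Both $h$ and its cuts are $3$-Lipschitz, so
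$h(\bar x,\xi)\le\ell_{\hat w}(\bar x,\xi)+6/\sqrt N$. Therefore
$f(\bar x)-\theta^*\le6/\sqrt N+A_1+A_2$, where
\[
A_1=\frac1m\sum_{i=1}^m\E_{\tilde\xi}\min\{\gamma,\ell_{\hat w}(x_i,\tilde\xi)_+\},\qquad
A_2=\E_{\tilde\xi}\,\frac1m\sum_{i=1}^m(\ell_{\hat w}(x_i,\tilde\xi)-\gamma)_+ .
\]

\noindent\textbf{(Step 2: Values below $\gamma$.)}
Let $Y_{w,i}$ be the variable of Lemma~\ref{lem:offset} for the class $\Phi_{w,\gamma}$ and the sample
$S_i$. Put $\bar Y=\max_{w\in\mathcal N}\frac1m\sum_iY_{w,i}$. Truncated cuts lie below $h$, so
\[
A_1\le\frac3m\sum_ih_{S_i}(x_i)+\bar Y\le3\delta+\frac3m\sum_i\|\zeta_{S_i}\|+\bar Y .
\]
For fixed $w$, the variables $Y_{w,1},\dots,Y_{w,m}$ are independent. With $s=n/(32\gamma)$,
Lemma~\ref{lem:offset} and \eqref{eq:rad} give
\begin{equation}\label{eq:mgf}
\E e^{sm\bar Y}\le|\mathcal N|\,e^{12sm/\sqrt n},\qquad\text{and hence}\qquad
\E\bar Y\le\frac{12}{\sqrt n}+\frac{64\gamma Lp}N .
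\end{equation}

\noindent\textbf{(Step 3: Values above $\gamma$.)}
For each fixed $w$ and $\xi$, the definition of $Z_\gamma$ gives
\[
\frac1m\sum_i(\ell_w(x_i,\xi)-\gamma)_+\le8\,\E[\ell_w(x_1,\xi)_+]+Z_\gamma .
\]
Integrate over $\xi$ and apply Lemma~\ref{lem:cut}. The resulting bound holds for all $w\in\mathcal N$
at once, so $A_2\le8(\delta+7/\sqrt n)+Z_\gamma$.

\medskip\noindent\textbf{(Step 4: Choice of $\gamma$.)}
We have shown that, for every realization,
\begin{equation}\label{eq:path}
f(\bar x)-\theta^*\le11\delta+\frac{62}{\sqrt n}+\frac3m\sum_i\|\zeta_{S_i}\|+\bar Y+Z_\gamma .
\end{equation}
Take expectations. With $\gamma=3$, the gap is at most $C(\delta+n^{-1/2}+Lp/N)$. If $p\ge n$, take
$\gamma=\sqrt{n/p}$. Then \eqref{eq:mgf} and Lemma~\ref{lem:margin} give
$C(\delta+n^{-1/2}+L\sqrt{p/n}/m)$. Finally, Lemma~\ref{lem:cut} and the Lipschitz property give
$\delta+7n^{-1/2}+m^{-1/2}$. This proves Part~1.

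For Part~2, use \eqref{eq:path} with $\gamma=3$. The gap never exceeds $1$, so we may assume $t\le1$.
By \eqref{eq:mgf} and Markov's inequality, $\bar Y$ exceeds $12/\sqrt n+192Lp/N+t/2$ with probability
at most $e^{-Nt/192}$. Changing one scenario changes $\frac3m\sum_i\|\zeta_{S_i}\|$ by at most $6/N$. By
the bounded differences inequality \cite{blm}, this quantity exceeds $3/\sqrt n+t/2$ with probability
at most $e^{-Nt^2/72}$.
\end{proof}

\subsection{Sample Complexity of the Compromise Decision Problem}

\begin{theorem}\label{thm:compromise}
Let $m\ge2$ and $0<\rho<\infty$. Then
\[
\E f(x_\rho)-\theta^*\le C\Big[\frac1{\sqrt N}+\min\Big\{\rho,\delta+\frac1{\sqrt n}\Big\}
+\frac{\min\{\rho,\Lambda\}}m+\Big(\frac1m+\frac1{\rho N}\Big)\min\Big\{1,\frac{Lp}N\Big\}\Big].
\]
\end{theorem}
\begin{proof}
Step~1 bounds the in-sample cost $I=\E h_{\mathbf S}(x_\rho)$. Step~2 uses stability to control large
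out-of-sample costs. Step~3 applies a covering argument to the remaining, truncated cost. This is why
the stability term and the dimension term are multiplied in the statement.

\medskip\noindent\textbf{(Step 1: In-sample cost.)}
By optimality of $x_\rho$ and \eqref{eq:center}, every $z\in X$ satisfies
\[
h_{\mathbf S}(x_\rho)\le h_{\mathbf S}(z)+\frac\rho2\|z-\bar x\|^2+\|\zeta_{\mathbf S}\|.
\]
The choice $z=x^*$ gives $I\le N^{-1/2}+\rho/2$. The choice $z=x^\circ$ and Lemma~\ref{lem:cut} give
$I\le N^{-1/2}+\delta+7n^{-1/2}+\rho/(2m)$.

Now take $z=\bar x$. The average $\bar x'$ of $x_2,\dots,x_m$ is independent of $S_1$. By symmetry,
convexity and Theorem~\ref{thm:average} for $m-1$ replications,
\[
\E h_{\mathbf S}(\bar x)=\E h_{S_1}(\bar x)
\le\frac1m\E h_{S_1}(x_1)+\frac{m-1}m\big(\E f(\bar x')-\theta^*\big)
\le C\Big(\delta+\frac1{\sqrt n}+\frac\Lambda m\Big).
\]
The three choices together yield
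\begin{equation}\label{eq:insample}
I\le C\Big[\frac1{\sqrt N}+\min\Big\{\rho,\delta+\frac1{\sqrt n}\Big\}+\frac{\min\{\rho,\Lambda\}}m\Big].
\end{equation}

\noindent\textbf{(Step 2: Large out-of-sample costs.)}
Let $x_\rho^{(j)}$ be the output when the $j$th scenario $\xi_j$ is replaced by $\tilde\xi$ and the
seeds are kept. Only one replication changes, so the center moves by at most $1/m$. The proximal map is
nonexpansive in its center. The pooled objective changes by a $(2/N)$-Lipschitz function, which moves
the minimizer of a $\rho$-strongly convex problem by at most $2/(\rho N)$. Hence
\[
h(x_\rho,\tilde\xi)\le h(x_\rho^{(j)},\tilde\xi)+\beta,\qquad \beta=3\Big(\frac1m+\frac2{\rho N}\Big).
\]
The pair $(x_\rho^{(j)},\tilde\xi)$ has the law of $(x_\rho,\xi_j)$, and $h\ge0$. Averaging over $j$
gives $\E(h(x_\rho,\tilde\xi)-\beta)_+\le I$.

\medskip\noindent\textbf{(Step 3: Truncated costs.)}
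Apply Lemma~\ref{lem:offset} to the pooled sample and to each single function
$\min\{\beta,h(w,\cdot)\}$, $w\in\mathcal N$. A single function has Rademacher average $0$. Taking the
maximum over $\mathcal N$ as in \eqref{eq:mgf}, and rounding $x_\rho$ to $\mathcal N$, we obtain
\[
\E\min\{\beta,h(x_\rho,\tilde\xi)\}\le3I+\frac{12}{\sqrt N}+\frac{64\beta Lp}N .
\]
The left side is also at most $\beta$. Add the bound of Step~2 and use \eqref{eq:insample}.
\end{proof}

If $\rho\ge N^{-1/2}$, then $1/(\rho N)\le N^{-1/2}$. Thus Theorem~\ref{thm:compromise} proves Part~1 of
Theorem~\ref{thm:main} for finite $\rho$, and Theorem~\ref{thm:average} proves it for $\rho=\infty$.

\subsection{Pessimistic Distance and Cutting-Plane Models}

Diao and Sen measure reliability by the pessimistic distance
$\Delta(A,B)=\sup_{a\in A}\inf_{b\in B}\|a-b\|$ to the set
$X^*_\epsilon=\{x\in X:f(x)\le\theta^*+\epsilon\}$. They also allow $f_{\mathbf S}$ to be replaced by an
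average of cutting-plane models. The following corollary covers both features.

\begin{corollary}\label{cor:distance}
Let $\hat f$ be a convex $1$-Lipschitz function, which may depend on the samples. For $\epsilon>0$, let
$\hat X$ be the $\epsilon$-optimal set of $\min_X\hat f+\frac\rho2\|\cdot-\bar x\|^2$. Put
$\Delta=\Delta(\hat X,X^*_\epsilon)$ and $\tau=1/\rho+\sqrt{2\epsilon/\rho}$. Then the following hold:
\begin{enumerate}
\item $\E\Delta\le\tau+\frac C\epsilon(\delta+n^{-1/2}+\Lambda/m)$.
\item If $\delta\le\epsilon$, then the mean and the standard deviation of $\Delta$ are at most
$\tau+m^{-1/2}+7/(\epsilon\sqrt n)$.
\item If $\epsilon\ge C(\delta+n^{-1/2}+Lp/N)$, then $\Pr\{\Delta>\tau\}\le2e^{-cN\epsilon^2}$.
\end{enumerate}
\end{corollary}
\begin{proof}
By strong convexity, the minimizer is within $1/\rho$ of $\bar x$, and $\hat X$ is within
$\sqrt{2\epsilon/\rho}$ of the minimizer. Hence $\Delta\le\tau+\Delta(\{\bar x\},X^*_\epsilon)$. Moving
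from $x$ toward $x^*$ shows that
$\Delta(\{x\},X^*_\epsilon)\le(f(x)-\theta^*-\epsilon)_+/\epsilon$. Parts~1 and~3 now follow from
Theorem~\ref{thm:average}. For Part~2, apply the last inequality at $x^\circ$ and use
Lemma~\ref{lem:cut}. This gives $\Delta\le\tau+\|\bar x-x^\circ\|+7/(\epsilon\sqrt n)$, which bounds
$(\E\Delta^2)^{1/2}$.
\end{proof}

The exponent in Part~3 is proportional to the total sample size $mn$. The tail bound in \cite{diaosen}
does not improve with $m$.

\section{Hard Instances for Compromise Decision Problems}\label{sec:lower}

We now show that every term of \eqref{eq:rate} is necessary. Fix $m,p\ge2$, $n\ge1$ and
$\rho\in(0,\infty]$. It is convenient to allow ties and larger constants at first.

\begin{definition}[Examples]
An \emph{example} consists of a polytope of diameter at most $6$ in $\R^{p-1}$, finitely many
scenarios with convex polyhedral $6$-Lipschitz costs, and a rule that returns an exact SAA solution.
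The rule may use only the empirical distribution of its sample and a seed that is uniform on a finite
set. Let $\mathcal H$ be the supremum of $\E f(x_\rho)-\theta^*$ over all examples.
\end{definition}

\begin{lemma}\label{lem:unique}
We have $\mathcal G(m,n,p,\rho)\ge\mathcal H/49$, even under the restriction in Part~2 of
Theorem~\ref{thm:main}.
\end{lemma}
\begin{proof}
One extra variable records the sample, and a small perturbation enforces the choice made by the rule.
See Appendix~\ref{app:unique}.
\end{proof}

Following Feldman \cite{feldman}, we create overfitting directions from a code. Burla and Livni
\cite{burla} introduced the idea of a convex term that decodes a sample into such a direction. We use
their idea in Lemma~\ref{lem:unique} and in Proposition~\ref{prop:leak}.

\begin{lemma}\label{lem:code}
Let $V$ have at most $2^b$ elements, where $b\ge1$ is an integer. There are vectors
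$a_v,g_v\in\R^{7b}$, $v\in V$, such that for all $v\ne v'$,
\begin{gather*}
\|a_v\|^2=2,\qquad\|g_v\|=1,\qquad\ip{a_v}{a_{v'}}\ge0,\qquad\|g_v-g_{v'}\|\ge\tfrac45,\\
\ip{g_v}{a_v}=\tfrac15,\qquad\ip{g_v}{a_{v'}}\le-\tfrac15 .
\end{gather*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:code}.
\end{proof}

\subsection{Sampling Error and Bias}

The first example is a standard biased coin. Compare the lower bound for averaging in \cite{ssz}.

\begin{proposition}\label{prop:bias}
We have $\mathcal H\ge c\,(N^{-1/2}+\min\{\rho,n^{-1/2}\})$.
\end{proposition}
\begin{proof}
Let $X=[0,1]$ and $F(x,\xi)=\xi x$, where $\xi\in\{-1,1\}$ has mean $\mu>0$. The gap of $x$ is $\mu x$.
A replication returns $1$ if its sample sum is nonpositive, and $0$ otherwise. With $\bar\xi$ the pooled
mean, $x_\rho$ is the projection of $\bar x-\bar\xi/\rho$ onto $X$. If $k\mu^2\le1$, the total variation
distance between $k$ such signs and $k$ uniform signs is at most
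$\frac12\sqrt{(1+\mu^2)^k-1}\le\mu\sqrt k$.

First take $\mu=1/(8\sqrt N)$. We have $x_\rho\ge\bar x$ when $\bar\xi\le0$, so
$\E x_\rho\ge\Pr\{x_1=1,\bar\xi\le0\}$. For uniform signs this probability is at least $1/4$, because
it suffices that the sums over $S_1$ and over the remaining samples are both nonpositive. Hence
$\E x_\rho\ge1/8$ and $\mathcal H\ge1/(64\sqrt N)$. This settles the case $\rho<8/\sqrt N$.

For $\rho\ge8/\sqrt N$, also take $\mu=\frac18\min\{\rho,n^{-1/2}\}$. Then $\E\bar x\ge3/8$ and
$\E|\bar\xi|/\rho\le(\mu+N^{-1/2})/\rho\le1/4$. Thus $\E x_\rho\ge1/8$ and $\mathcal H\ge\mu/8$.
\end{proof}

\subsection{Overfitting Inherited from the Replications}

\begin{proposition}\label{prop:inherit}
We have $\mathcal H\ge\frac cm\min\{\rho,p/n,\sqrt{p/n},\sqrt m\}$.
\end{proposition}
\begin{proof}
Each replication will overfit in a randomly chosen block of coordinates. The cost is scaled so that
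the aggregation step cannot undo these choices. Put $b=\lfloor(p-1)/(14m)\rfloor$. If $b=0$, then
$p/N\le14/n$ and the claim follows from Proposition~\ref{prop:bias}. Assume $b\ge1$.

\medskip\noindent\textbf{(Step 1: The example.)}
Take the vectors of Lemma~\ref{lem:code} with $|V|=2^b$. A decision $x$ has $2m$ blocks
$x[j]\in\R^{7b}$. Put $u=\min\{2m,bm/n\}$ and $r=\lceil u\rceil$.

A scenario is a pair $(T,A)$ of independent random sets. With probability $u/r$, the set $T$ is a
uniform $r$-element set of blocks, and otherwise it is empty. Thus $\Pr\{j\in T\}=u/(2m)$. The set $A$
is a uniform subset of $V$. For $0<\eta\le1$, let
\[
F(x,(T,A))=\frac\eta{\sqrt r}\sum_{j\in T}\max\Big\{0,\max_{v\in A}\ip{g_v}{x[j]}\Big\}.
\]
This cost is nonnegative and $1$-Lipschitz, and it vanishes at $0$.

Replication $i$ picks a uniform block $j_i$. Call $v$ \emph{unseen} if no scenario in $S_i$ has both
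$j_i\in T$ and $v\in A$. If there is an unseen element, the replication takes the first one, $v_i$, and
returns the vector with $a_{v_i}$ in block $j_i$ and zeros elsewhere. Otherwise it returns $0$. In both
cases $f_{S_i}(x_i)=0$. Let $X$ be the convex hull of $0$ and all possible outputs. Then $\theta^*=0$.

\medskip\noindent\textbf{(Step 2: Cost near the center.)}
The number of scenarios in $S_i$ with $j_i\in T$ has mean at most $b/2$. It is therefore at most $b$
with probability at least $1/2$. In that case an unseen element exists with probability at least
$1-(1-2^{-b})^{2^b}\ge1/2$. Independently, no other replication picks $j_i$ with probability at least
$1/2$.

Let $J$ be the set of replications that find an unseen element and are alone in their block. Then
$\E|J|\ge m/8$. Put $\alpha=\eta u/(4m\sqrt r)$. For every $x$,
\begin{equation}\label{eq:inherit}
f(x)\ge\alpha\sum_{i\in J}\ip{g_{v_i}}{x[j_i]}\ge\alpha\Big(\frac{|J|}{5m}-\sqrt m\,\|x-\bar x\|\Big).
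\end{equation}

\noindent\textbf{(Step 3: The aggregation step.)}
Each output satisfies $f(x_i)\le\alpha/5$. It has zero cost on its own sample and is independent of the
other samples. By convexity, $\E f_{\mathbf S}(\bar x)\le\alpha/5$. Since $f_{\mathbf S}\ge0$, optimality
of $x_\rho$ gives $\E\|x_\rho-\bar x\|^2\le2\alpha/(5\rho)$. Choose $\eta$ so that
\[
\alpha=\min\Big\{\frac u{4m\sqrt r},\ \frac\rho{2560\,m}\Big\}.
\]
Then \eqref{eq:inherit} gives $\E f(x_\rho)\ge\alpha(\frac1{40}-\frac1{80})$. The claim follows from
$u/\sqrt r\ge\min\{u,\sqrt{u/2}\}$ and $u\ge c\min\{m,p/n\}$.
\end{proof}

\subsection{Overfitting Transmitted through the Center}

A small penalty lets the pooled objective remove the overfitting of individual replications. However,
the center still carries a description of every sample. The next example converts this description into
a direction that overfits the pooled sample.

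\begin{proposition}\label{prop:leak}
We have $\mathcal H\ge\frac cm\min\{1,p/(NL^2)\}$.
\end{proposition}
\begin{proof}
In Step~1 each replication writes its sample into its solution. In Step~2 we describe how the pooled
objective will displace the center, and show that this displacement determines the observed scenarios.
Step~3 builds a cost that decodes the displacement. Step~4 computes $x_\rho$ exactly.

Let $\nu=\min\{n,\lfloor(p-1)/(C_0mL^2)\rfloor\}$, where $C_0\ge1$ is an absolute constant fixed in
Step~3. It suffices to prove $\mathcal H\ge c(\nu+1)/N$. If $\nu<26\log(2m)$, this follows from
Proposition~\ref{prop:bias}. Otherwise, if $\rho>\nu/(4n)$, it follows from
Proposition~\ref{prop:inherit}, because $\nu/n\le\min\{1,p/n\}$. So assume
\begin{equation}\label{eq:regime}
\nu\ge26\log(2m),\qquad\rho\le\frac\nu{4n}.
\end{equation}

\noindent\textbf{(Step 1: Scenarios and outputs.)}
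Put $M=8m\nu$. The scenario is $0$ with probability $1-\nu/n$, and otherwise it is uniform on
$\{1,\dots,M\}$. Let $B_i$ be the set of nonzero scenarios in $S_i$, and let $U=\bigcup_iB_i$.

We use Lemma~\ref{lem:code} twice. Vectors $a_B,g_B$ are indexed by the subsets $B$ of
$\{1,\dots,M\}$ with $|B|\le2\nu$, of which there are at most $(4em)^{2\nu}$. Vectors $a'_W,g'_W$ are
indexed by all subsets $W$ of $\{1,\dots,M\}$.

A decision is a triple $(y,z,w)$. The vectors $y$ and $z$ are arrays of blocks with
$K=\lceil2\log_2(4m)\rceil$ rows and $8m$ columns. Each block has the dimension of $a_B$, and $w$ has
the dimension of $a'_W$. Replication $i$ picks one block in each row, uniformly and independently. If
$|B_i|\le2\nu$, it puts $a_{B_i}/\sqrt K$ in the chosen blocks of an otherwise zero array $y_i$. If not,
it sets $y_i=0$. It returns $(y_i,y_i,0)$, so the center has the form $(\bar y,\bar y,0)$.

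Call an outcome of all samples and seeds \emph{good} if:
\begin{enumerate}
\item[(a)] $|B_i|\le2\nu$ for all $i$;
\item[(b)] for all $i\ne i'$, at least $\nu/2$ entries of $S_{i'}$ are nonzero and outside $B_i$;
\item[(c)] each replication is alone in at least $K/2$ of its blocks.
\end{enumerate}
By Chernoff's bounds \cite{blm}, (a) fails for a given $i$ with probability at most $e^{-\nu/3}$. Given
$B_i$ with $|B_i|\le2\nu$, the count in (b) is binomial with mean at least $7\nu/8$. It is below
$\nu/2$ with probability at most $e^{-\nu/13}$. A replication shares its block in a given row with
probability at most $1/8$, independently over rows. So (c) fails for it with probability at most
$2^K8^{-K/2}\le1/(4m)$. By \eqref{eq:regime}, the total failure probability is at most
$m^2e^{-\nu/13}+1/4\le1/2$. In a good outcome the sets $B_i$ are distinct, and $|U|\le M/4$.

\medskip\noindent\textbf{(Step 2: Displacements.)}
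For a good outcome $o$, define an array $q_o$ as follows. A block chosen by replication $i$ alone equals
$g_{B_i}/(5m\sqrt K)$. All other blocks are zero. Also put $w_o=a'_U/(50m)$.

Suppose that two good outcomes $o,o'$ have different unions $U$. Then some set $B_i$ occurs in one of
them and not in the other. In at least $K/2$ blocks, $q_o$ and $q_{o'}$ therefore differ by at least
$\frac45\cdot\frac1{5m\sqrt K}$. This gives $\frac18\|q_o-q_{o'}\|^2\ge1/(625m^2)$. By (c), we also
have $\frac18\|q_o\|^2\ge1/(625m^2)$. On the other hand, $\|w_o\|^2=1/(1250m^2)$ and
$\ip{w_o}{w_{o'}}\ge0$. Hence, for all good $o$ and $o'$,
\begin{equation}\label{eq:separation}
\ip{w_{o'}}{w_{o'}-w_o}\le\tfrac18\|q_o-q_{o'}\|^2,\qquad\|w_o\|^2\le\tfrac18\|q_o\|^2 .
\end{equation}
When the unions agree, the first inequality holds because $w_o=w_{o'}$.

\medskip\noindent\textbf{(Step 3: The cost.)}
Define the deterministic functions
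\[
\psi_o(s,w)=\tfrac12\ip{q_o}s-\tfrac18\|q_o\|^2-\ip{w_o}{w-w_o},\qquad
\psi=\max\Big\{0,\max_{o\text{ good}}\psi_o\Big\}.
\]
The second inequality of \eqref{eq:separation} gives $\psi(0,0)=0$. The first gives
\[
\psi_{o'}(q_o/2,w_o)=\tfrac18\|q_o\|^2-\tfrac18\|q_o-q_{o'}\|^2+\ip{w_{o'}}{w_{o'}-w_o}
\le\tfrac18\|q_o\|^2=\psi_o(q_o/2,w_o).
\]
Consequently,
\begin{equation}\label{eq:psi}
(q_o/2,-w_o)\in\partial\psi(q_o/2,w_o).
\end{equation}
Let $F(y,z,w,\xi)=F_1(y,\xi)+F_2(w,\xi)+\rho\,\psi(z-y,w)$. Here $F_1=F_2=0$ for $\xi=0$, and otherwise
\[
F_1(y,\xi)=\frac1{\sqrt{8mK}}\sum_{\text{blocks }j}\max\Big\{0,\max_{B\not\ni\xi}\ip{g_B}{y[j]}\Big\},
\qquad F_2(w,\xi)=\max\Big\{0,\max_{W\not\ni\xi}\ip{g'_W}w\Big\}.
\]
The cost is nonnegative and $3$-Lipschitz. It vanishes at $0$, and it vanishes at $(y_i,y_i,0)$ for
every $\xi\in S_i$. Thus the rule of Step~1 returns exact SAA solutions.

Let $X$ be the convex hull of $0$, all possible outputs, and the points
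\[
P_o=(\bar y-q_o,\ \bar y-q_o/2,\ w_o),\qquad o\text{ good},
\]
where $\bar y$ is the average in outcome $o$. All these points have norm at most $3$, and
$\theta^*=0$. The number of variables is
$112\,mK\lceil2\nu\log_2(4em)\rceil+7M\le C_0m\nu L^2\le p-1$ for a suitable $C_0$.

\medskip\noindent\textbf{(Step 4: The compromise decision is $P_o$.)}
Fix a good outcome $o$ and put $y=\bar y-q_o$. We claim that $\ip{g_B}{y[j]}\le0$ for all $B$ and $j$.
This is clear for a block that no replication chose. A shared block is a positive multiple of a sum of
at least two distinct vectors $a_{B_i}$, so the claim follows from Lemma~\ref{lem:code}. A block chosen
by $i$ alone is a positive multiple of $a_{B_i}-g_{B_i}/5$. There the claim holds as well, with equality
for $B=B_i$.

By (b) and \eqref{eq:regime}, the fraction of pooled scenarios that are nonzero and outside $B_i$ is at
least $(m-1)\nu/(2N)\ge\rho$. In a block chosen by $i$ alone, the subdifferential of the pooled average
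of $F_1$ therefore contains $\lambda g_{B_i}$ for all $0\le\lambda\le\rho/\sqrt{8mK}$. In every block it
contains $0$. Since $3/(10m\sqrt K)\le1/\sqrt{8mK}$, the vector $\frac32\rho q_o$ is a subgradient at
$y$.

Every nonzero pooled scenario lies in $U$. Hence the pooled average of $F_2$ vanishes at $w_o$, and $0$
is a subgradient there. Using \eqref{eq:psi}, the contributions of $F_1$, of $\rho\psi$ and of the
penalty at $P_o$ add up to
\[
\rho\big(\tfrac32q_o,0,0\big)+\rho\big(-\tfrac12q_o,\tfrac12q_o,-w_o\big)
+\rho\big(-q_o,-\tfrac12q_o,w_o\big)=0 .
\]
Thus $x_\rho=P_o$. A fresh scenario is nonzero and outside $U$ with probability at least $3\nu/(4n)$,
and in that case $F_2(w_o,\xi)=1/(250m)$. Therefore
\[
\E f(x_\rho)\ge\frac12\cdot\frac{3\nu}{4n}\cdot\frac1{250m}\ge\frac{c(\nu+1)}N.\qedhere
\]
\end{proof}

Propositions~\ref{prop:bias}--\ref{prop:leak} and Lemma~\ref{lem:unique} prove Part~2 of
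Theorem~\ref{thm:main}.

\section{Conclusion}

We have determined, up to logarithmic factors, how the worst-case gap of a compromise decision depends
on its four parameters. The result gives concrete guidance for a target gap $\epsilon$. We omit
logarithms in what follows.

One large SAA needs $N\approx\epsilon^{-2}+p/\epsilon$ scenarios. Averaging, or a large penalty, needs
$n\gtrsim\epsilon^{-2}$. The smallest total sample size is obtained at $n\approx\epsilon^{-2}$, where
\[
m\approx1+\min\{p\epsilon,\ \sqrt p,\ \epsilon^{-2}\}
\]
replications are necessary and sufficient. With $\rho=N^{-1/2}$, a total of $N\approx\epsilon^{-2}$
scenarios is enough in every dimension, provided that they are split into
$m\approx1+\min\{p\epsilon,\epsilon^{-1}\}$ replications. In the original units this penalty is
$G/(D\sqrt N)$.

The theorem also shows what the data-dependent center costs and what it provides. A fixed center with
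$\rho=N^{-1/2}$ achieves the gap $O(N^{-1/2})$ \cite{ssss}, so the last term of \eqref{eq:rate} is the
price of centering at $\bar x$. The benefit is protection against a poor choice of penalty. The
compromise decision has gap $O(n^{-1/2}+m^{-1/2})$ for every $\rho\ge N^{-1/2}$, whereas a fixed center
with a large penalty can have a gap of order one.

Several questions remain open. We have not determined the exact logarithmic factors. For
$\rho<N^{-1/2}$, our lower bound shows that no improvement over $\rho=N^{-1/2}$ is possible beyond
logarithms, but we do not claim that Theorem~\ref{thm:compromise} is sharp there. Our hard instances
have exponentially many affine pieces, and programs with small recourse problems may behave better.
Finally, our analysis of cutting-plane models is informative only for large penalties. It would be
useful to know which cuts must be kept to obtain the benefit of the best penalty.

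\begin{appendices}

\section{Table of Notations}

\begin{center}
\begin{tabular}{|c|l|}
\hline
Notation & Description\\\hline
$m,\ n,\ N,\ p$ & Replications, scenarios per replication, total scenarios, dimension\\
$L$ & $\log(eN)$\\
$S_i,\ \mathbf S$ & Sample of replication $i$, pooled sample\\
$x_i,\ \bar x,\ x^\circ$ & Solution of replication $i$, average of the solutions, their common mean\\
$x_\rho$ & Compromise decision with penalty $\rho$\\
$h,\ \ell_w$ & Centered cost, its cut at $w$\\
$\mathcal G,\ \Psi$ & Worst-case expected gap, the rate in \eqref{eq:rate}\\\hline
\end{tabular}
\end{center}

\section{Some Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:offset}}\label{app:offset}

We use Maurey's convex infimum convolution inequality \cite{maurey}. For $\sigma$ uniform on
$\{-1,1\}^k$ and convex $\varphi:\R^k\to\R$, it states that
\[
\E\exp\Big(\inf_y\big\{\varphi(y)+\tfrac1{16}\|\sigma-y\|^2\big\}\Big)\cdot\E e^{-\varphi(\sigma)}\le1 .
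\]
Take $\varphi(y)=\lambda\sup_{v\in V}\ip yv$ for a bounded set $V$ and $\lambda>0$. The infimum is at
least $\sup_v\{\lambda\ip\sigma v-4\lambda^2\|v\|^2\}$. By Jensen's inequality,
\begin{equation}\label{eq:maurey}
\E\exp\sup_{v\in V}\big\{\lambda\ip\sigma v-4\lambda^2\|v\|^2\big\}
\le\exp\Big(\lambda\,\E\sup_{v\in V}\ip\sigma v\Big).
\end{equation}

Let $S=(\xi_j)$, and let $S'=(\xi'_j)$ be an independent copy. By Jensen's inequality, $\E e^{sY}$ does
not decrease when $\E\phi$ is replaced by $\phi_{S'}$. Exchanging $\xi_j$ and $\xi'_j$ at random turns
$\phi(\xi'_j)-3\phi(\xi_j)$ into $(2\sigma_j-1)\phi(\xi'_j)+(-2\sigma_j-1)\phi(\xi_j)$. Split the
supremum into these two parts and apply the Cauchy--Schwarz inequality. With
$\lambda=4s/k=1/(8\gamma)$, this gives
\[
\E e^{sY}\le\E\exp\sup_{\phi\in\Phi}\sum_{j=1}^k\Big(\lambda\sigma_j\phi(\xi_j)-\frac\lambda2\phi(\xi_j)\Big).
\]
Since $0\le\phi\le\gamma$, we have $\frac\lambda2\phi\ge4\lambda^2\phi^2$. Conditionally on $S$,
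\eqref{eq:maurey} bounds the right side by $e^{\lambda kR_k(\Phi)}=e^{4sR_k(\Phi)}$. \qed

\subsection{Proof of Lemma \ref{lem:margin}}\label{app:margin}

The claim $Z_3\le0$ holds because $\ell\le3$ on $X$. Identify an affine function $\ell$ with the vector
$(\ell(x^*),\nabla\ell)\in\R^{p+1}$. For $\ell\in\mathcal L$ its squared norm is at most $18$. Fix
$t\in[\gamma,3]$ and put $\kappa^2=t^2/(16\log(em))$. Let $Q_\ell$ be the Gaussian law with mean $\ell$
and covariance $\kappa^2I$. Its relative entropy with respect to $Q_0$ is at most
$9/\kappa^2=144\log(em)/t^2$.

For an affine function $\ell'$, define
\[
T(\ell')=\#\{i:\ell'(x_i)\ge t\}-2m\Pr\{\ell'(x_1)\ge t\}.
\]
The binomial moment generating function and $e-1\le2$ give $\E e^{T(\ell')}\le1$. Hence
$\Gamma_t=\log\int e^T\,dQ_0$ satisfies $\E\Gamma_t\le0$. The variational formula for relative entropy
\cite{blm} gives, for all $\ell\in\mathcal L$ at once,
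\[
\int T\,dQ_\ell\le\frac{144\log(em)}{t^2}+\Gamma_t .
\]

Under $Q_\ell$, the difference $\ell'(x)-\ell(x)$ is a centered Gaussian with variance at most
$2\kappa^2$ for $x\in X$. Therefore
\[
\tfrac12\mathbf 1\{\ell(x)\ge t\}\le Q_\ell\{\ell'(x)\ge t\}\le\mathbf 1\{\ell(x)\ge t/2\}+\frac1{em}.
\]
Combining the last two displays, we obtain
\[
\frac1m\#\{i:\ell(x_i)\ge t\}\le4\Pr\{\ell(x_1)\ge t/2\}
+\frac2m\Big(1+\frac{144\log(em)}{t^2}+\Gamma_t\Big).
\]
Integrate over $t\in[\gamma,3]$. The left side becomes $\frac1m\sum_i(\ell(x_i)-\gamma)_+$, and the
first term on the right contributes at most $8\,\E[\ell(x_1)_+]$. Taking the supremum over $\ell$ and
then the expectation gives
\[
\E Z_\gamma\le\frac2m\Big(3+\frac{144\log(em)}\gamma\Big)\le\frac{306\log(em)}{\gamma m}.
\]
\qed

\subsection{Proof of Lemma \ref{lem:unique}}\label{app:unique}

Fix an example, and identify its set of seeds with $\mathbb Z_Q$. Attach an independent uniform label
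in $\mathbb Z_Q$ to each scenario, and use the sum of the labels in a sample as its seed. The joint law
of the original scenarios and the outputs is unchanged. The output is now a deterministic function
$x_S$ of the multiset $S$ of labeled scenarios.

Number the labeled scenarios $1,2,\dots$, and give scenario $j$ the value $\alpha(j)=(n+1)^{-j}$. The
sample mean $\alpha_S\in[0,1]$ determines $S$. On $X\times[0,1]$, define
\[
\varphi(x,t)=\max_S\big\{\alpha_St-\tfrac12\alpha_S^2+\kappa\|(x,t)-(x_S,\alpha_S)\|_\infty\big\}.
\]
Here $\kappa>0$ is so small that $7\kappa\le\frac12(\alpha_S-\alpha_{S'})^2$ for all $S\ne S'$. For
each $S$,
\[
\varphi(x,t)-\alpha_St\ge-\tfrac12\alpha_S^2+\kappa\|(x,t)-(x_S,\alpha_S)\|_\infty .
\]
By the choice of $\kappa$, equality holds at $(x_S,\alpha_S)$. This point is therefore the unique
minimizer of $\varphi(x,t)-\alpha_St$.

Consider the polyhedral cost $F(x,\xi)+\eta(\varphi(x,t)-\alpha(\xi)t)$ with $\eta>0$. Its SAA on $S$
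has the unique solution $(x_S,\alpha_S)$, since this point minimizes both summands. The center does not
depend on $\eta$. As $\eta\downarrow0$, the costs converge uniformly to $F$. By strong convexity, the
$x$-component of the compromise decision converges to that of the example; for $\rho=\infty$ they are
equal. Hence the expected gap converges to that of the example.

For small $\eta$, the diameter and the Lipschitz constant are both at most $7$. Rescaling with $D=G=7$
leaves $\rho$ unchanged and divides the gap by $49$. \qed

\subsection{Proof of Lemma \ref{lem:code}}\label{app:code}

Consider the unit vectors in $\{-1,1\}^{6b}/\sqrt{6b}$. By Hoeffding's inequality, a fraction at most
$e^{-6b/8}<2^{-b}$ of them have inner product greater than $1/2$ with a given one. A greedy choice
therefore gives vectors $u_v$, $v\in V$, with pairwise inner products at most $1/2$. Put
$a_v=(u_v,1)$ and $g_v=\frac15(4u_v,-3)$, padded with zeros. Then
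$\ip{g_v}{a_{v'}}=\frac15(4\ip{u_v}{u_{v'}}-3)$ and
$\|g_v-g_{v'}\|=\frac45\|u_v-u_{v'}\|$. All the claims follow. \qed

\end{appendices}

\end{document}
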